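\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\zz}{\mathtt{0}}
\newcommand{\oo}{\mathtt{1}}

\title[Learning from hidden non-irreducible chains]{Learning the Bayes rule from hidden non-irreducible Markov chains}
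\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68Q32, 60J05, 62M20, 94A29}
\keywords{Hidden Markov model, metric entropy, minimax rate, Wasserstein distance}

\begin{document}

\begin{abstract}
Generalization bounds for Wasserstein-contractive Markov chains compare the learner with a prescribed hypothesis class, and for nonparametric classes they deteriorate with the dimension. We show that neither restriction is needed when the input-label pairs take finitely many values, $q$ in all, even if the chain is hidden. The chain lives on any bounded complete separable metric space, contracts at rate $\lambda$, and is observed through an unknown Lipschitz channel. Put $D=\log q/\log(1/\lambda)$. From every initial distribution, one trajectory of length $\varepsilon^{-(2+2D)-o(1)}$ suffices to predict the next label, under a bounded loss, with expected error within $\varepsilon$ of the Bayes rule that knows the model and uses the whole past. If the channel probabilities are bounded away from zero, the exponent drops to $2+D$. Each exponent is the smallest that holds for all values of the Lipschitz constant and of the noise level. The first also holds for uniformly ergodic chains, and its lower bound is realized by finite irreducible chains. The algorithms are given the constants in the assumptions and are not claimed to be computationally efficient.
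\end{abstract}

\maketitle

\section{Introduction}

Let $\sX$ and $\sY$ be sets of inputs and labels, and let $(X_0,Y_0),(X_1,Y_1),\dots$ be a random sequence of training data. Sandri\'c and \v Sebek \cite{SS} studied the case in which this sequence is a Markov chain that contracts in the $\mathrm L^1$-Wasserstein distance but need not be irreducible. For Lipschitz losses and totally bounded hypothesis classes, they proved that approximate sample error minimization learns from every initial distribution. For Lipschitz hypotheses in dimension $d$ their sample size has order $\varepsilon^{-(2+2d)}$. The same order was known under the Doeblin condition \cite{ZZX}. From the agreement of these two upper bounds they suggested that irreducibility does not affect the order of the sample size.

In the applications behind that work, such as speech recognition, tracking and market prediction, the data are only a readout of the state of a system. The state may have very high or infinite dimension, and the readout is a Markov chain only under special conditions, such as those of \cite[Lemma 3.1]{SS}. Once the state is hidden, the best prediction depends on the whole past, and there is no evident small hypothesis class that contains it.

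This article asks what contraction gives by itself. Can one learn the best of all prediction rules, with no assumption on the size of the state space, and how many observations does this take? We answer both questions for finite $\sX$ and $\sY$.

\subsection*{Main results}
Let $\sX$ and $\sY$ be finite and nonempty, with $|\sY|\ge2$. Put $\sO=\sX\times\sY$ and $q=|\sO|$, and fix $\lambda\in(0,1)$ and $L\ge1$. A \emph{model} is specified as follows.

\begin{description}
\item[(A1)] $\{Z_n\}_{n\ge0}$ is a Markov chain with kernel $\cP$ on a complete separable metric space $(\sZ,\rho)$ with $\rho\le1$. Given the chain, the observations $O_n=(X_n,Y_n)$ are independent, and $O_n=a$ with probability $g_a(Z_n)$, where the $g_a$ are Borel functions.
\end{description}

\noindent Write $\mathscr W$ for the $\mathrm L^1$-Wasserstein distance. Our main assumption is the contraction condition of \cite{SS}, together with Lipschitz continuity of the channel.

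\begin{description}
\item[(A2)] For all $z,z'\in\sZ$,
\[
\mathscr W\bigl(\cP(z,\cdot),\cP(z',\cdot)\bigr)\le\lambda\rho(z,z'),\qquad \sum_{a\in\sO}|g_a(z)-g_a(z')|\le L\rho(z,z').
\]
\end{description}

\noindent By the Banach fixed point theorem there is then a unique invariant law $\pi$, and $\mathscr W(\cP^n(z,\cdot),\pi)\le\lambda^n$. The measures $\cP^n(z,\cdot)$ may all be singular to $\pi$. For comparison we also treat an irreducible alternative, in which the channel is arbitrary. Here $\TV{\mu}=\sup_{|f|\le1}\mu(f)$.

\begin{description}
\item[(A2$'$)] There is an invariant law $\pi$ with $\TV{\cP^n(z,\cdot)-\pi}\le L\lambda^n$ for all $z\in\sZ$ and $n\ge1$.
\end{description}

Fix a loss $\ell\colon\sY\times\sY\to[0,1]$. A learning algorithm is a map $\cA\colon\bigcup_n\sO^n\to\sY^{\sX}$. For a model and an initial distribution $\mu$, let
\[
\er_n(\cA)=\EE_\mu\,\ell\bigl(\cA(O_0,\dots,O_{n-1})(X_n),Y_n\bigr),\qquad \opt_n=\min_{\cA}\er_n(\cA).
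\]
The minimizer may depend on the model and on $\mu$, so $\opt_n$ is the error of the Bayes rule. Our algorithms know the constants in the assumptions, but none of $\sZ$, $\rho$, $\cP$, $g$ and $\mu$. Set
\[
D=\frac{\log q}{\log(1/\lambda)}.
\]

\begin{theorem}\label{T1}
\textup{(i)} For every $D'>D$ there are an algorithm $\cA$ and $C=C(q,\lambda,L,D')$ such that, for every model satisfying \textup{(A1)} and either \textup{(A2)} or \textup{(A2$'$)}, every initial distribution and every $n\ge1$,
\[
\er_n(\cA)-\opt_n\le Cn^{-1/(2+2D')}.
\]

\textup{(ii)} Let $\ell$ be the zero-one loss. For every $D'\in(0,D)$ there are $L\ge1$ and $c>0$ with the following property. For all large $n$ and every algorithm $\cA$, some model satisfying \textup{(A1)}, \textup{(A2)} and \textup{(A2$'$)} has
\[
\er_n(\cA)-\opt_n\ge cn^{-1/(2+2D')}.
\]
Its hidden chain is finite, irreducible, aperiodic and stationary.
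\end{theorem}

Thus $2+2D$ is the infimum of the sample size exponents that are valid for every $L$. It has the form found in \cite{SS}, with $D$ in place of the dimension. For example, binary observations of a chain with $\lambda=1/2$ can be predicted within $\varepsilon$ of the Bayes error from $\varepsilon^{-4-o(1)}$ samples, whether the chain lives on an interval or on the unit ball of a Hilbert space. Restricting to irreducible chains does not lower the exponent. In this setting, therefore, the suggestion of \cite{SS} holds as a minimax statement.

The difficulty is that the Bayes rule can have a long memory even when the chain forgets at once. Let $\zeta_n$ be i.i.d.\ bits with bias $\varepsilon$, and observe $\zeta_n-\zeta_{n-1}$ modulo $2$. The hidden chain $(\zeta_{n-1},\zeta_n)$ is stationary after two steps. The data reveal the bits up to one global flip, and about $\varepsilon^{-2}$ observations are needed to determine that flip. So one cannot truncate the past at length $O(\log(1/\varepsilon))$, while a table of all contexts of length $\varepsilon^{-2}$ is exponentially large.

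The key to Theorem \ref{T1} is that such long memory nevertheless has few degrees of freedom. Let $p^k_\mu$ be the law of $(O_0,\dots,O_{k-1})$ under $\PP_\mu$.

\begin{theorem}\label{T2}
For every $D'>D$ there is $C=C(q,\lambda,L,D')$ with the following property. Let $k\ge1$ and $\varepsilon\in(0,1)$. The set of all laws $p^k_\mu$, over all models satisfying \textup{(A1)} and either \textup{(A2)} or \textup{(A2$'$)} and all $\mu$, contains an $\varepsilon$-net in total variation with at most
\[
\exp\bigl(C(k/\varepsilon)^{D'}\bigr)
\]
elements.
\end{theorem}

Any fixed amount of observation noise changes the exponent. Consider the following condition.

\begin{description}
\item[(A3)] $g_a(z)\ge\gamma$ for all $a\in\sO$ and $z\in\sZ$, where $\gamma>0$.
\end{description}

\begin{theorem}\label{T3}
\textup{(i)} For every $D'>D$ there are an algorithm $\cA$ and $C=C(q,\lambda,L,\gamma,D')$ such that, for every model satisfying \textup{(A1)}, \textup{(A2)} and \textup{(A3)}, every initial distribution and every $n\ge1$,
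\[
\er_n(\cA)-\opt_n\le Cn^{-1/(2+D')}.
\]
The algorithm minimizes a sample error over a finite class of rules with memory $O(\log n)$. This class does not depend on the model.

\textup{(ii)} Let $\ell$ be the zero-one loss and $L=2$. For every $D'\in(0,D)$ there are $\gamma,c>0$ such that, for all large $n$ and every algorithm $\cA$, some stationary model satisfying \textup{(A1)}, \textup{(A2)} and \textup{(A3)} has $\er_n(\cA)-\opt_n\ge cn^{-1/(2+D')}$.
\end{theorem}

Unlike the bounds of \cite{SS}, ours concern finite alphabets and expected error. They are statistical results, and we do not address running time.

\subsection{Literature review}
The bounds of \cite{SS,ZZX} involve the covering numbers of a given hypothesis class. The later work \cite{San} on iterated random functions replaces these by Rademacher complexities. In all three the state is observed.

The closest results we know on competing with the Bayes rule are the following two. Sharan, Kakade, Liang and Valiant \cite{SKLV} showed that windows of length $I/\varepsilon^2$ give average $\ell^1$ prediction error $O(\varepsilon)$, where $I$ bounds the mutual information between past and future. Their sample size is exponential in the window length. Han, Jiang and Wu \cite{HJW} proved that models with $S$ hidden states can be predicted with Kullback--Leibler risk $O((S^2+Sq)n^{-1}\log n)$, and gave matching lower bounds for large $n$. Neither paper assumes mixing. The second bound gives no information once $S$ is of order $\sqrt n$. For finite chains satisfying (A2$'$), Theorem \ref{T1} gives a polynomial rate that is independent of $S$. Context lengths for continuous state spaces are studied in \cite{SC}. Spectral algorithms such as \cite{HKZ} are efficient, but require rank and conditioning assumptions.

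Several of our tools are classical. The use of a strong and a weak norm comes from the theory of quasi-compact operators \cite{Hen}, and rescaled truncated metrics are used in \cite{HM}. The first-return identity \eqref{eq:renewal} is an operator renewal equation, as in \cite{Sar}, written for noncommutative series \cite{BR}. Our contribution on this side is to make the finite-rank reduction uniform over all state spaces while retaining the rate $\lambda$. Codes with restarts go back at least to \cite{Wil}. The passage from a code to a predictor follows \cite{YB,HJW}. Observing differences is a familiar way to make a filter unstable; compare \cite{Kai}. Theorem \ref{T3} uses filter stability, which has been established in non-irreducible settings under other hypotheses \cite{TvH,Whi}; see also \cite{CSV} for penalized chains. The version we need is proved in the Appendix.

\section{Proof of the main results}

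We prove Theorem \ref{T2} first, and then Theorems \ref{T1} and \ref{T3}. In the upper bounds, a \emph{constant} depends only on $q,\lambda,L,D'$, and on $\gamma$ when (A3) is assumed. It never depends on the model. The letter $C$ denotes constants that may change from line to line.

\subsection*{Preliminaries}
Given $D'>D$, fix $\theta\in(\lambda,1)$ such that $D_\theta=\log q/\log(1/\theta)<D'$. Put
\[
\lambda_1=\frac{\lambda+\theta}{2},\qquad K=\frac{2L}{\theta-\lambda},\qquad\text{so that}\quad L+K\lambda=K\lambda_1 .
\]
Measures below are finite and signed unless stated otherwise. Under (A2), let
\[
\sF=\{f\colon |f|\le1,\ \Lip(f)\le K\},\qquad [\beta]=\sup\{\beta(f)\colon\Lip(f)\le K\}.
\]
Note that $[\beta]=\infty$ unless $\beta(\sZ)=0$. If only (A2$'$) holds, let $\sF$ consist of all Borel $f$ with $|f|\le1$, and put $[0]=0$ and $[\beta]=\infty$ for $\beta\ne0$. In both cases define
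\[
\|\mu\|=\sup_{f\in\sF}\mu(f)\le\min\{\TV{\mu},[\mu]\}.
\]

Let $T_a(z,\cdot)=g_a(z)\cP(z,\cdot)$. For a word $w=a_1\cdots a_j$ of length $|w|=j$, let $T_w=T_{a_1}\cdots T_{a_j}$. Then $p^j_\mu(w)=\mu T_w(\sZ)$, and $\sum_a\TV{\alpha T_a}\le\TV{\alpha}$ for every measure $\alpha$.

\begin{lemma}\label{L1}
\textup{(a)} Every measure is a sum $\mu=\alpha+\beta$ with $\TV{\alpha}+[\beta]=\|\mu\|$.

\textup{(b)} If $[\beta]<\infty$, then $\beta T_a=\alpha_a+\beta_a$ with $\sum_a(\TV{\alpha_a}+[\beta_a])\le\lambda_1[\beta]$.

\textup{(c)} For each $j\ge1$ there are nonnegative kernels $A_w$, $|w|=j$, such that for all $z$ and $\alpha$,
\[
\sum_{|w|=j}A_w(z,\cdot)=\pi,\qquad \sum_{|w|=j}\|\alpha(T_w-A_w)\|\le K\lambda^j\TV{\alpha}.
\]
\end{lemma}

\begin{proof}
Parts (a) and (b) are trivial if only (A2$'$) holds, so assume (A2). For (a), adjoin a point $*$ at distance $1$ from every point of $(\sZ,\min\{K\rho,2\})$. The $1$-Lipschitz functions vanishing at $*$ are exactly the members of $\sF$. By Kantorovich--Rubinstein duality \cite[Theorem 5.10]{Vil}, $\|\mu\|$ is the cost of an optimal plan $\Gamma$ between the positive and negative parts of $\mu-\mu(\sZ)\delta_*$. Let $\beta$ be the $\Gamma$-integral of $\delta_z-\delta_{z'}$ over the pairs in $\sZ^2$ with $K\rho(z,z')<2$, and let $\alpha=\mu-\beta$. The cost of these pairs bounds $[\beta]$, and the remaining cost bounds $\TV{\alpha}$.

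For (b), the same duality gives $\beta=\int(\delta_z-\delta_{z'})\,\dd\Gamma$ with $K\int\rho\,\dd\Gamma=[\beta]$. Take
\[
\alpha_a=\int\bigl(g_a(z)-g_a(z')\bigr)\cP(z',\cdot)\,\dd\Gamma,\qquad
\beta_a=\int g_a(z)\bigl(\cP(z,\cdot)-\cP(z',\cdot)\bigr)\dd\Gamma.
\]
The sum in (b) is at most $(L+K\lambda)\int\rho\,\dd\Gamma=\lambda_1[\beta]$.

For (c), start the chain at $z$ and couple $Z_j$ with a variable $Z'$ of law $\pi$. Under (A2) use an optimal coupling, chosen measurably in $z$ \cite[Corollary 5.22]{Vil}. Otherwise use the standard maximal coupling. Set
\[
A_w(z,\cdot)=\PP_z(O_0\cdots O_{j-1}=w,\ Z'\in\cdot).
\]
For any $f_w\in\sF$, the sum $\sum_w(T_w-A_w)f_w(z)$ has absolute value at most $K\,\EE\rho(Z_j,Z')$ in the first case and $2\PP(Z_j\ne Z')$ in the second. Both are at most $K\lambda^j$. Integrate against $\alpha$.
\end{proof}

By (a), (b) and induction on $j$, we can write $\mu T_w=\alpha_w+\beta_w$ for $|w|=j$, with
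\begin{equation}\label{eq:LY}
\sum_{|w|=j}\|\mu T_w\|\le\sum_{|w|=j}\bigl(\TV{\alpha_w}+[\beta_w]\bigr)\le\|\mu\|,\qquad \sum_{|w|=j}[\beta_w]\le\lambda_1^j\|\mu\|.
\end{equation}
Together with (c), this shows that for every probability measure $\mu$ and all $j,k$,
\begin{equation}\label{eq:forget}
\TV{p^k_{\mu\cP^j}-p^k_\pi}\le\|\mu\cP^j-\pi\|\le K\lambda^j .
\end{equation}

The next lemma takes the place of compactness of the state space.

\begin{lemma}\label{L2}
Let $i,j\ge1$ and $\xi>0$. The set $\{\alpha A_uA_v\colon\TV{\alpha}\le1,\ |u|=i,\ |v|=j\}$ can be partitioned into sets of total variation diameter at most $\xi$, whose number is bounded in terms of $q,i,j,\xi$ only.
\end{lemma}

\begin{proof}
Fix $u$ and $v$. The measure $\alpha A_u$ has a $\pi$-density bounded by $1$ in absolute value. On densities, $A_v$ acts as an integral operator on $\mathrm L^2(\pi)$ with kernel in $[0,1]$. Its Hilbert--Schmidt norm is at most $1$. Hence, for every $r$, it is within $r^{-1/2}$ in operator norm of an operator of rank at most $r$ and norm at most $1$. So the densities of the measures $\alpha A_uA_v$ lie within $r^{-1/2}$ of a Euclidean unit ball of dimension at most $r$. Take $r\ge16/\xi^2$, partition this ball into sets of diameter at most $\xi/2$, and bound the $\mathrm L^1(\pi)$ norm by the $\mathrm L^2(\pi)$ norm.
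\end{proof}

\subsection*{Proof of Theorem \ref{T2}}
We first obtain the exponent for words of logarithmic length, and then show that such words control all longer ones.

We use formal series $S=\sum_wS(w)\,w$, whose coefficients are numbers, measures or kernels. Words are multiplied by concatenation and commute with coefficients. Put
\[
T=\sum_aT_a\,a,\qquad A^{(j)}=\sum_{|w|=j}A_w\,w,\qquad\text{so that}\quad (I-T)^{-1}=\sum_wT_w\,w .
\]
For real or measure-valued series, define
\[
\|S\|_\theta=\sum_w\theta^{-|w|}\|S(w)\|,\qquad \|S\|_1=\sum_w\|S(w)\|,\qquad \|S\|_{\le J}=\sum_{|w|\le J}\|S(w)\|,
\]
where $\|S(w)\|$ is the absolute value in the real case. For a matrix of real series, take the largest row sum of the corresponding norms of its entries. All three quantities are submultiplicative on such matrices.

\begin{lemma}\label{L3}
There are constants $r$ and $C_0\ge1$ such that every model has measures $\sigma_1,\dots,\sigma_r$ with $\TV{\sigma_l}\le1$ and the following property. Every measure $\mu$ can be written as
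\begin{equation}\label{eq:expand}
\mu=\sum_{l=1}^rc_l\sigma_l+\nu(I-T),\qquad \sum_l\|c_l\|_\theta+\|\nu\|_\theta\le C_0\|\mu\|,
\end{equation}
with real series $c_l$ and a measure-valued series $\nu$.
\end{lemma}

\begin{proof}
Choose $i$, then $j$, then $\xi$, so that each of the numbers
\begin{equation}\label{eq:three}
K(\lambda/\theta)^i,\qquad K\theta^{-i}(\lambda/\theta)^j,\qquad (q/\theta)^{i+j}\xi
\end{equation}
is at most $1/6$. Pick one $\sigma_l$ from each set of the partition in Lemma \ref{L2}. By allowing repetitions, we make $r$ the same for all models.

Write $S\equiv S'$ if $S-S'=\nu(I-T)$ with $\|\nu\|_\theta\le C\|\mu\|$. Split $\mu=\alpha+\beta$ as in Lemma \ref{L1}(a). Then $\beta\equiv\beta T$, and $\|\beta T\|_\theta\le(\lambda_1/\theta)[\beta]$. Next, the identity $I-T^i=(I+\dots+T^{i-1})(I-T)$ and its analogue for $j$ give
\begin{align*}
\alpha&\equiv\alpha(T^i-A^{(i)})+\alpha A^{(i)}\\
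&\equiv\alpha(T^i-A^{(i)})+\alpha A^{(i)}(T^j-A^{(j)})+\alpha A^{(i)}A^{(j)}.
\end{align*}
Replace every coefficient of the last term by the nearest measure of the form $\TV{\alpha}\,\sigma_l$. The first two terms and this rounding error have $\theta$-norms at most $\TV{\alpha}$ times the respective numbers in \eqref{eq:three}. Here we used Lemma \ref{L1}(c) and $\sum_u\TV{\alpha A_u}\le\TV{\alpha}$. Since $1/2<\lambda_1/\theta$, we obtain
\[
\mu=\sum_lc_l\sigma_l+\nu(I-T)+\mu',\qquad \sum_l\|c_l\|_\theta+\|\nu\|_\theta\le C\|\mu\|,
\]
where $\mu'$ has no constant term and $\|\mu'\|_\theta\le(\lambda_1/\theta)\|\mu\|$.

Apply this decomposition to each coefficient $\mu'(w)$, multiply on the left by $w$, and iterate. Every round raises the lowest degree of the remainder, so each coefficient is affected only finitely often. The norms form a geometric series with ratio $\lambda_1/\theta<1$.
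\end{proof}

Let $\mathscr S$ be the set of all real series $\mu(I-T)^{-1}f$ with $\|\mu\|\le1$ and $f\in\sF$, over all models.

\begin{lemma}\label{L4}
Fix a constant $B_0$. For $\delta\in(0,1/2]$ and $J=B_0\log(1/\delta)$, the set $\mathscr S$ can be partitioned into at most $\exp(C\delta^{-D'})$ classes of $\|\cdot\|_{\le J}$-diameter at most $\delta$.
\end{lemma}

\begin{proof}
Choose an integer $B$ so large that
\begin{equation}\label{eq:B}
\Bigl(1+\frac{B_0\log C_0}{B}\Bigr)D_\theta<D'.
\end{equation}
For $S=\mu(I-T)^{-1}f$, let $H$ be the column with entries $H_l=\sigma_l(I-T)^{-1}f$. By \eqref{eq:LY}, $\|H\|_{\le J}\le J+1$. Multiplying \eqref{eq:expand} on the right by $(I-T)^{-1}f$ gives $S=cH+s$, where $c$ is the row $(c_l)$ and $s=\nu f$. Moreover,
\[
H_l=\sigma_l(I+\dots+T^{B-1})f+\sum_{|w|=B}w\,(\sigma_lT_w)(I-T)^{-1}f.
\]
Apply Lemma \ref{L3} to each $\sigma_lT_w$, and recall that $\sum_{|w|=B}\|\sigma_lT_w\|\le1$. This gives
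\[
H=U+NH,
\]
where $N$ is an $r\times r$ matrix of series supported on words of length at least $B$, and $\|N\|_1\le C_0$. All entries of $c,s,U,N$ have $\theta$-norm at most $(B+C_0)\theta^{-B}$.

Let $\xi\in(0,1/2]$. A series with this bound has a tail of $\|\cdot\|_1$-norm at most $\xi/4$ beyond length $\log(C/\xi)/\log(1/\theta)$. There are at most $C\xi^{-D_\theta}$ shorter words. By rounding their coefficients, we divide the possible tuples $(c,s,U,N)$ into at most $\exp(C\xi^{-D_\theta}\log(1/\xi))$ classes, within which corresponding entries differ by at most $\xi$ in $\|\cdot\|_1$.

Take $S$ and $S'$, possibly from different models, whose tuples lie in the same class. Then
\[
H-H'=\sum_{t\ge0}N^t\bigl(U-U'+(N-N')H'\bigr).
\]
Only the terms with $t\le J/B$ contribute to words of length at most $J$. Therefore
\[
\|S-S'\|_{\le J}\le C(J+1)^2C_0^{J/B}\xi=C(J+1)^2\delta^{-(B_0\log C_0)/B}\xi .
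\]
Choose $\xi$ so that the right side equals $\delta$. The strict inequality \eqref{eq:B} absorbs the logarithmic factors in the number of classes.
\end{proof}

The recursion $H=U+NH$ may amplify errors exponentially in the word length. For long words we use a second recursion, whose solution is bounded because it consists of probabilities.

\emph{A partition of unity.} Choose $j$ with $4K\lambda^j\le1/16$, put $b=2j$, and consider the pseudometric
\[
\Delta(z,z')=\|(\delta_z-\delta_{z'})T^b\|_1 .
\]
Lemma \ref{L1}(c) and \eqref{eq:LY} give $\|\delta_z(T^b-A^{(j)}A^{(j)})\|_1\le2K\lambda^j$. Use Lemma \ref{L2} with $\xi=q^{-b}/16$, and group the points $z$ according to the sets that contain the $q^b$ measures $\delta_zA_uA_v$. Each group has $\Delta$-diameter at most $1/8$. So $(\sZ,\Delta)$ has a $1/8$-net $z_1,\dots,z_m$, where $m$ is a constant. Put
\[
\varphi_i=\bigl(1/4-\Delta(\cdot,z_i)\bigr)_+,\qquad \psi_i=\varphi_i\Big/\sum_l\varphi_l,\qquad \mu\Pi=\sum_{i=1}^m\mu(\psi_i)\delta_{z_i}.
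\]
The $\varphi_i$ are Borel, their sum is at least $1/8$, and under (A2) we have $\Delta\le K\rho$. Hence $\psi_i\in\Lambda\sF$ with $\Lambda=8(m+1)$.

Since $\alpha(I-\Pi)=\int\sum_i\psi_i(z)(\delta_z-\delta_{z_i})\,\alpha(\dd z)$, we have $\|\alpha(I-\Pi)T^b\|_1\le\TV{\alpha}/4$. Also $\|\beta(I-\Pi)T^b\|_1\le(1+m\Lambda)[\beta]$. Choose $b'$ with $\lambda_1^{b'}(1+m\Lambda)\le1/4$. Then \eqref{eq:LY} gives, for every measure $\mu$,
\begin{equation}\label{eq:half}
\|\mu T^{b'}(I-\Pi)T^b\|_1\le\tfrac12\|\mu\|.
\end{equation}

\emph{From short words to long words.} Let $\mu$ now be the initial distribution. Put $d=b+b'$, $\nu_0=\mu$, $\psi_0=0$, and $\nu_i=\delta_{z_i}$ for $i\ge1$. Define matrices of real series, indexed by $0\le i,l\le m$, by
\[
G_{il}=\sum_{t\ge1}\nu_iT^{dt}\psi_l,\qquad M_{il}=\sum_{t\ge1}\nu_iT^d\bigl((I-\Pi)T^d\bigr)^{t-1}\psi_l .
\]
Insert $\Pi+(I-\Pi)$ between consecutive factors $T^d$ in $G$, and split according to the first occurrence of $\Pi$. This gives $G=M+MG$, that is,
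\begin{equation}\label{eq:renewal}
I+G=(I-M)^{-1}.
\end{equation}
The $\psi_l$ are nonnegative and sum to $1$. Hence each homogeneous part of $I+G$ has $\|\cdot\|_1$-norm at most $1$, and $\sum_lG_{0l}(w)=p^{|w|}_\mu(w)$ when $|w|$ is a positive multiple of $d$. Further,
\[
T^d\bigl((I-\Pi)T^d\bigr)^{t-1}=T^b\bigl(T^{b'}(I-\Pi)T^b\bigr)^{t-1}T^{b'} .
\]
So, by \eqref{eq:half}, the part of $M$ of degree $dt$ has norm at most $C2^{-t}$.

Each $G_{il}/\Lambda$ is obtained from a member of $\mathscr S$ by keeping the degrees $d,2d,\dots$. Apply Lemma \ref{L4} to every entry, with $B_0=d/\log2$, so that $2^{-J/d}=\delta$. This divides all pairs of a model and an initial distribution into at most $\exp(C\delta^{-D'})$ classes, within which $\|G-G'\|_{\le J}\le C\delta$. From \eqref{eq:renewal},
\[
M-M'=(I-M)(G-G')(I-M'),\qquad G-G'=(I+G)(M-M')(I+G').
\]
The first identity and the decay of $M$ and $M'$ give
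\[
\|M-M'\|_1\le C\|G-G'\|_{\le J}+C2^{-J/d}\le C\delta .
\]
By the second identity, the part of $G-G'$ of degree $k$ has norm at most $(k+1)\|M-M'\|_1$. Consequently, two laws $p^k_\mu$ from the same class differ by at most $Ck\delta$ in total variation. This holds first when $d$ divides $k$, and then for every $k$ by taking marginals. Take $\delta=\varepsilon/(Ck)$ and choose one law from each class. \qed

\subsection*{Proof of Theorem \ref{T1}(i)}
We build a code from a net of constant accuracy, restarting it whenever it fails, and then turn the code into a predictor.

\emph{The code.} Fix $D''\in(D,D')$ and $k\ge1$. Let $\mathscr N$ be a $1/8$-net from Theorem \ref{T2}, so that $\log|\mathscr N|\le Ck^{D''}$. Fix a constant $m$ with $K\lambda^m\le1/8$. A \emph{segment} is a word $uva$ with $|u|=m$, $0\le|v|<k$ and $a\in\sO$. For $p\in\mathscr N$, the formula
\[
\kappa_p(uva)=\frac{p(v)}{kq^{m+1}}
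\]
defines a probability distribution on segments, where $p(v)$ is the probability of the prefix $v$. Let $Q_p$ be the law of a concatenation of independent segments with this distribution. Let $Q$ be the uniform mixture of the $Q_p$, and $Q^n$ the law of its first $n$ letters. Every word has positive probability under $Q$. We claim that for every model and every $\mu$,
\begin{equation}\label{eq:code}
\KL(p^n_\mu\,\|\,Q^n)\le\log|\mathscr N|+2(n/k+1)\log(2kq^{m+1}).
\end{equation}

Choose $p\in\mathscr N$ within $1/8$ of $p^k_\pi$, and cut the observed sequence into segments by the following stopping rule. Given the previous segments, skip $m$ letters. Let $\bar p$ be the conditional law of the next $k$ letters, given the previous segments only. By \eqref{eq:forget}, applied to the conditional law of the hidden state, $\TV{\bar p-p}\le1/4$. Read these letters until the word $v'$ read so far satisfies $p(v')<\bar p(v')/2$, or until all $k$ are read. End the segment there.

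The event $F$ that the inequality occurs satisfies $p(F)\le\bar p(F)/2$. Hence $\bar p(F)\le1/2$, and each segment has full length with conditional probability at least $1/2$. The number $N$ of segments needed to cover $n$ letters therefore satisfies $\EE N\le2(n/k+1)$. By the stopping rule, a segment $uva$ that can occur has conditional probability at most
\[
\bar p(v)\le2p(v)=2kq^{m+1}\kappa_p(uva).
\]
So the likelihood ratio of the list of the first $N$ segments, relative to independent segments with law $\kappa_p$, is at most $(2kq^{m+1})^N$. This list determines the first $n$ letters. The data processing inequality and $Q\ge Q_p/|\mathscr N|$ prove \eqref{eq:code}. Taking $k=\lceil n^{1/(1+D'')}\rceil$, we obtain
\begin{equation}\label{eq:red}
\KL(p^n_\mu\,\|\,Q^n)\le Cn^{D'/(1+D')}.
\end{equation}

\emph{Removing the initial distribution.} Let $e_t(z)$ be the value of $\opt_t$ for the initial distribution $\delta_z$. It is a minimum of finitely many functions of the form $\sum_w\phi(w)p^{t+1}_{\delta_z}(w)$ with $0\le\phi\le1$. Thus $e_t\in\sF$, by \eqref{eq:LY}. Revealing $Z_{n-t}$ can only lower the Bayes error, and it makes earlier observations irrelevant. With \eqref{eq:forget}, this gives
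\begin{equation}\label{eq:oracle}
\opt_n\ge\mu\cP^{n-t}(e_t)\ge\pi(e_t)-K\lambda^{n-t},\qquad t\le n .
\end{equation}

\emph{The predictor.} Put $t=\lceil n/2\rceil$, take the $Q$ constructed for length $t+1$, and define
\[
\hat p=\frac1{t+1}\sum_{j=0}^tQ(\,\cdot\mid O_{n-j}\cdots O_{n-1}),
\]
where $Q(a\mid w)=Q(wa)/Q(w)$. The algorithm returns an $h\in\sY^\sX$ minimizing $\sum_{x,y}\hat p(x,y)\ell(h(x),y)$. It uses only the last $t$ observations. By \eqref{eq:forget} and \eqref{eq:oracle}, at a cost of $2K\lambda^{n-t}$ it suffices to compare its stationary error with $\pi(e_t)$.

We therefore work under $\PP_\pi$ and shift time so that $O_t$ is predicted. Write $O_{<j}=O_0\cdots O_{j-1}$, and let $p^*$ be the law of $O_t$ given $Z_0$ and $O_{<t}$. Since the loss takes values in $[0,1]$, the difference of errors is at most
\[
\EE\TV{p^*-\hat p}\le\bigl(2\,\EE\,\KL(p^*\,\|\,\hat p)\bigr)^{1/2}.
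\]
Let $h_j$ be the conditional entropy of $O_j$ given $Z_0$ and $O_{<j}$. Conditioning also on $Z_1$ shows that $h_{j+1}\ge h_j$. By convexity, stationarity and the chain rule,
\begin{align*}
\EE\,\KL(p^*\,\|\,\hat p)&\le\frac1{t+1}\sum_{j=0}^t\bigl(-\EE\log Q(O_j\mid O_{<j})-h_t\bigr)\\
&\le\frac1{t+1}\sum_{j=0}^t\bigl(-\EE\log Q(O_j\mid O_{<j})-h_j\bigr)\\
&=\frac1{t+1}\int\KL(p^{t+1}_{\delta_z}\,\|\,Q^{t+1})\,\pi(\dd z).
\end{align*}
By \eqref{eq:red}, this is at most $Cn^{-1/(1+D')}$. \qed

\subsection*{Proof of Theorem \ref{T1}(ii)}
The observations will be differences of slightly biased letters. Occasionally the current letter is announced, encrypted by an entry of a large unknown table. The Bayes rule can decrypt it, but the learner has usually not met that entry before.

Identify $\sX$ and $\sY$ with cyclic groups, and write $\zz=(0,0)$ and $\oo=(0,1)$ in $\sO$. Fix $\lambda_0\in(0,\lambda)$ and an integer $b\ge2$ such that
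\begin{equation}\label{eq:choice}
\frac{\log(1/\lambda_0)+b^{-1}\log q}{\log(q/\lambda_0)}\le\frac1{1+D'}.
\end{equation}
This is possible because $D'<D$. Let $c_1>0$ be small, depending only on $q$ and $\lambda_0$. Let $m$ be the least integer with $n\le c_1(q/\lambda_0)^m$. We assume throughout that $n$ is large.

Put $V=\oo\oo\oo\zz^b\oo$. Let $\cU$ be the set of words of length $m$ that begin with $\oo\oo$, end with $V$, and contain $\zz^b$ exactly once. Placing $\oo$ at every $b$th free position shows that $|\cU|\ge c\,q^{m(1-1/b)}$, where $c>0$ does not depend on $m$. Set
\[
\delta=|\cU|(\lambda_0/q)^m,\qquad \varepsilon=\sqrt\delta,\qquad N=\lfloor c_1/\delta\rfloor .
\]
By \eqref{eq:choice}, $\varepsilon\ge cn^{-1/(2+2D')}$. Also $m\varepsilon\to0$, $N\to\infty$ and $(N+m)/n\to0$ as $n\to\infty$.

\emph{The process.} Let $\zeta_t$, $t\in\mathbb Z$, be i.i.d.; each is uniform on $\sO$ with probability $1-\varepsilon$, and uniform on $\sX\times\{0\}$ otherwise. Let $\chi_t$ be independent Bernoulli variables with mean $\lambda_0$, and put $R_t=\zeta_t-\zeta_{t-1}$.

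Call $t$ \emph{marked} if $R_{t-b-1}\cdots R_t=\oo\zz^b\oo$. Call $t$ a \emph{key time} if
\[
u_t:=R_{t-m+1}\cdots R_t\in\cU\qquad\text{and}\qquad \chi_{t-m+1}=\dots=\chi_t=1 .
\]
Key times are marked. Let $\xi_t=\zeta_t-\oo$ if $t$ is marked but is not a key time, and $\xi_t=\zeta_t$ otherwise. For a table $\tau\colon\cU\to\sO$, define
\[
O_t=\begin{cases}\xi_t-\tau(u_{t-1}),&\text{if $t-1$ is a key time},\\ \xi_t-\xi_{t-1},&\text{otherwise}.\end{cases}
\]

\emph{The hidden chain.} Let $r_t$ be the length of the run of ones of $\chi$ ending at $t$, truncated at $m$. Put $W_t=(\zeta_{t-r_t-b-2},\dots,\zeta_t)$ and $Z_t=(W_{t-1},W_t)$. Then $O_t$ is a function of $Z_t$, and $Z_{t+1}$ is a function of $(Z_t,\zeta_{t+1},\chi_{t+1})$. Let $\sZ$ be the finite support of the law of $Z_0$.

Run two copies from $z$ and $z'$ with the same driving variables. They agree at all times after the first $t\ge b+3$ with $\chi_t=0$. Hence $\PP(Z_t^z\ne Z_t^{z'})\le\lambda_0^{t-b-3}$. In particular, the chain is irreducible and aperiodic. Define
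\[
\rho(z,z')=\frac1S\sum_{t\ge0}\lambda^{-t}\,\PP(Z^z_t\ne Z^{z'}_t),\qquad S=\frac{\lambda_0^{-b-3}}{1-\lambda_0/\lambda}.
\]
This is a metric, with $1/S\le\rho\le1$ off the diagonal. Shifting the sum gives $\EE\rho(Z_1^z,Z_1^{z'})\le\lambda\rho(z,z')$. Thus (A2) and (A2$'$) hold with $L=2S$, which does not depend on $n$ or $\tau$.

\emph{Key times and keys are observable.} We have $O_t=R_t$ unless $t$ or $t-1$ is marked. If $t$ is marked, then $R_{t-1}=R_{t-2}=\zz$, so neither $t-1$ nor $t-2$ is marked. Hence
\begin{equation}\label{eq:marked}
t\text{ marked}\quad\Longrightarrow\quad O_{t-1}=\zz,\ \text{ and }\ O_t=\oo\text{ exactly when $t$ is a key time}.
\end{equation}
If $t$ is a key time, the definition of $\cU$ excludes marked times in $[t-m+2,t-1]$. So $O$ and $R$ agree on $[t-m+3,t]$. The observations then end with $V$ at time $t$, and they determine $u_t$. It also follows that key times are at least $m-1$ apart.

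Conversely, suppose that the observations end with $V$ at time $t$, and put $s=t-b-1$. Since $O_{s-2}=O_{s-1}=\oo$, \eqref{eq:marked} shows that $s-1$ and $s$ are not marked. So $R_s=O_s=\oo$. Then none of $s+1,\dots,s+b$ is marked, and $R=O=\zz$ at these times. If $t$ were not marked, we would have $R_t=O_t=\oo$, which would make it marked. So $t$ is marked, and by \eqref{eq:marked} it is a key time.

\emph{A favourable event.} For $n-N\le s\le n-6$, let $B_s$ be the event that $s$ is a key time and that no key time in $[-1,s)$ has the key $u_s$. Let $E_s$ be the event that $B_s$ holds, there is no key time in $(s,n)$, and
\begin{equation}\label{eq:Es}
\chi_{s+1}=0,\qquad R_{s+2}=R_{n-3}=R_{n-2}=R_{n-1}=\oo .
\end{equation}
The events $E_s$ are disjoint. Let $\mathcal G_t=\sigma(\zeta_i,\chi_i\colon i\le t)$. Since $m\varepsilon\to0$, given $\mathcal G_t$ any specified values of the next $j\le m$ differences have probability within a factor $2$ of $q^{-j}$. In particular, given $\mathcal G_{t-m}$, the time $t$ is a key time with probability between $\delta/2$ and $2\delta$. Using the separation of key times, we get
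\[
\PP(B_s)\ge\delta/2-n\cdot2\delta\cdot2(\lambda_0/q)^{m-1}\ge\delta/4
\]
for small $c_1$. Given $\mathcal G_s$, the event \eqref{eq:Es} has probability at least $c_2=(1-\lambda_0)(2q)^{-4}$, and it excludes key times in $(s,s+m]$. The later key times before $n$ have total conditional probability at most $2N\delta\le2c_1$. Hence $\PP(E_s\mid\mathcal G_s)\ge c_2-2c_1$ on $B_s$.

On $E_s$, the observations $O_{<n}$ reveal the last key time $s$ and its key. They also satisfy $O_{n-1}=\oo$, which by \eqref{eq:marked} implies that $n$ is not marked. For such observations,
\[
O_n=\zeta_n-\Sigma,\qquad \Sigma=\tau(u_s)+O_{s+1}+\dots+O_{n-1}.
\]
The two coordinates of $\zeta_n$ are independent of each other and of $O_{<n}$. So the Bayes label $y^*$ is the $\sY$-coordinate of $-\Sigma$, and every other label has conditional error larger by $\varepsilon$. If $\hat Y$ is the label predicted by $\cA$, then
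\begin{equation}\label{eq:excess}
\er_n(\cA)-\opt_n\ge\varepsilon\sum_s\PP(E_s,\ \hat Y\ne y^*).
\end{equation}

\emph{The learner cannot find $y^*$.} Draw $\tau$ uniformly, independently of everything else. Condition on $\mathcal G_s$, with $B_s$ holding. Consider the transformation that adds $\oo$ to $\tau(u_s)$ and to each of $\zeta_{s+1},\dots,\zeta_n$. Among the differences up to time $n$, it changes only $R_{s+1}$.

On $E_s$, both neighbours of this difference equal $\oo$. So it belongs to no occurrence of $\oo\zz^b\oo$, whatever its value, and the marked times up to $n$ do not change. Since $\chi_{s+1}=0$, the key times and keys do not change either. The entry $\tau(u_s)$ is used only in $O_{s+1}$, where the two additions cancel. The transformation therefore preserves $E_s$ and $O_0,\dots,O_n$, but changes $y^*$.

The law of $\tau$ is invariant under the transformation. The relative entropy between the law of $\zeta_t$ and its translate is at most $4q\varepsilon^2$. By Pinsker's inequality, conditional probabilities change by at most $(2qN\varepsilon^2)^{1/2}\le(2qc_1)^{1/2}$. So, on $B_s$ and for small $c_1$,
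\[
\PP(E_s,\ \hat Y\ne y^*\mid\mathcal G_s)\ge\tfrac12\bigl(c_2-2c_1-\sqrt{2qc_1}\bigr)\ge c_2/4 .
\]
The average over $\tau$ of the right side of \eqref{eq:excess} is thus at least $\varepsilon(N-5)\delta c_2/16\ge c\varepsilon$. Some table attains this bound. \qed

\subsection*{Proof of Theorem \ref{T3}(i)}
We may assume that $n$ is large. Fix $D''\in(D,D')$ and put $\varepsilon=n^{-1/(2+D'')}$. Let $t_0$ be the constant of Lemma \ref{LA}. Take $t=jt_0$, with $j$ of order $\log n$, such that $2^{-j}\le1/n$ and $\lambda^t\le n^{-2}$.

Write $p_\mu(\cdot\mid w)$ for the law of $O_t$ given $O_{<t}=w$. Fix $z$. For $|w|=t$, let $F_w$ be the set of letters at which $p_{\delta_z}(\cdot\mid w)$ exceeds $p_\pi(\cdot\mid w)$, and put
\[
f_w=\sum_{a\in F_w}g_a-p_\pi(F_w\mid w).
\]
Then $f_w\in\sF$ and $\pi T_wf_w=0$. Lemma \ref{LA} gives
\[
\EE_z\TV{p_{\delta_z}(\cdot\mid O_{<t})-p_\pi(\cdot\mid O_{<t})}=2\sum_wT_wf_w(z)\le2/n .
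\]
Hence the best rule $\sO^t\times\sX\to\sY$ for the law $p^{t+1}_\pi$ has error at most $\pi(e_t)+2/n$.

Take an $\varepsilon$-net for length $t+1$ from Theorem \ref{T2}, and let $\mathscr H$ contain one optimal rule for each law in the net. Then $\log|\mathscr H|\le C(t/\varepsilon)^{D''}$, and some member of $\mathscr H$ has stationary error at most $\pi(e_t)+2/n+2\varepsilon$.

Starting at time $0$, alternate gaps of length $t$ with windows of length $t+1$, and keep the first $N=\lfloor n/(2t+1)\rfloor-1$ windows. The algorithm minimizes the sample error on these windows over $\mathscr H$, and applies the minimizer to $(O_{n-t},\dots,O_{n-1},X_n)$. The test window $O_{n-t}\cdots O_n$ is also preceded by a gap of length at least $t$. By \eqref{eq:forget}, the joint law of all $N+1$ windows is within $(N+1)K\lambda^t\le C/n$ of the product law $(p^{t+1}_\pi)^{\otimes(N+1)}$. Hoeffding's bound for a finite class and \eqref{eq:oracle} now give
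\[
\er_n(\cA)-\opt_n\le2\varepsilon+\sqrt{\frac{2\log(2|\mathscr H|)}{N}}+\frac Cn\le C\varepsilon(\log n)^{(1+D'')/2}.
\]
This is at most $Cn^{-1/(2+D')}$. \qed

\subsection*{Proof of Theorem \ref{T3}(ii)}
We use the symbolic form of the non-irreducible example in \cite{SS}. Let $\zeta_t$, $t\in\mathbb Z$, be i.i.d.\ uniform on $\sO$, and put $Z_t=(\zeta_t,\zeta_{t-1},\dots)$. On sequences $z=(z_0,z_1,\dots)$ use the metric $\rho(z,z')=\lambda^{\min\{i\colon z_i\ne z_i'\}}$. The chain contracts at rate $\lambda$.

Fix $\kappa\in(0,1-\lambda)$ and set $\gamma=\kappa/q$. Let $m$ be the least integer such that
\begin{equation}\label{eq:m}
n\le\frac\gamma4\Bigl(\frac{q(1-\kappa)^2}{\lambda^2}\Bigr)^m .
\end{equation}
Put $\delta=\lambda^m$ and $u_t=\zeta_{t-m}\cdots\zeta_{t-1}$. Draw a table $\tau\colon\sO^m\to\{0,1\}\subset\sY$ uniformly. Generate $O_t$ in one of three ways. With probability $\kappa$ it is a uniform letter. With probability $\delta$ it is $\zeta_t$ with its label replaced by $\tau(u_t)$. Otherwise it is $\zeta_t$. For large $n$ and each $\tau$, this defines a model satisfying (A2) with $L=2$, and (A3). Any prediction $\hat Y$ based on $\tau$, $O_{<n}$ and $X_n$ is correct with probability
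\[
\frac{1-\delta}{|\sY|}+\delta\,\PP\bigl(\hat Y=\tau(u_n)\bigr).
\]

A rule that knows $\tau$ may predict $\tau(O_{n-m}\cdots O_{n-1})$. If the second way of generating observations is replaced by the third, this word changes with probability at most $m\delta$. The modified word is independent of $\tau$, and equals $u_n$ with probability at least $(1-\kappa)^m$. So this rule finds $\tau(u_n)$ with probability at least
\[
\tfrac12+\tfrac12(1-\kappa)^m-m\delta\ge\tfrac12+\tfrac38(1-\kappa)^m
\]
for large $n$.

Now give the learner all $\zeta_t$ with $t<n$, and all entries of the table except $\tau(u_n)$. The missing bit affects only the observations at times $0\le t<n$ with $u_t=u_n$. Their expected number is $nq^{-m}$. They are conditionally independent, and each contributes relative entropy at most $2\delta^2/\gamma$. By Pinsker's and Jensen's inequalities and \eqref{eq:m}, the learner finds $\tau(u_n)$ with probability at most
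\[
\tfrac12+\tfrac12\delta\sqrt{nq^{-m}/\gamma}\le\tfrac12+\tfrac14(1-\kappa)^m .
\]
For some table, therefore,
\[
\er_n(\cA)-\opt_n\ge\tfrac18\bigl(\lambda(1-\kappa)\bigr)^m\ge cn^{-e(\kappa)},\qquad
e(\kappa)=\frac{-\log(\lambda(1-\kappa))}{\log(q(1-\kappa)^2/\lambda^2)} .
\]
As $\kappa\to0$, we have $e(\kappa)\to1/(2+D)<1/(2+D')$. A sufficiently small $\kappa$ proves the assertion. \qed

\section{Appendix}

Here we prove the filter stability estimate used for Theorem \ref{T3}(i).

\begin{lemma}\label{LA}
Assume \textup{(A1)}, \textup{(A2)} and \textup{(A3)}. There is a constant $t_0$ with the following property. Let $\nu$ be a probability measure, and let $f_w\in\sF$ satisfy $\nu T_wf_w=0$ for every word $w$ of length $jt_0$. Then $\sum_wT_wf_w\in2^{-j}\sF$.
\end{lemma}

\begin{proof}
Consider first such a family indexed by the words of an arbitrary length $k$. For $|u|\le k$, put $f_u=\sum_{|v|=k-|u|}T_vf_{uv}$. Then $f_u\in\sF$ by \eqref{eq:LY}, and $\nu T_uf_u=0$. Under every initial distribution, $M_t=f_{O_{<t}}(Z_t)$ is a martingale bounded by $1$. Under $\PP_\nu$ it also satisfies $\EE_\nu[M_t\mid O_{<t}]=0$.

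Fix a word $v$ of length $m$. By (A3), $T_v\ge\gamma^m\cP^m$. So Jensen's inequality gives, for $t+m\le k$,
\[
\EE_\nu(M_{t+m}-M_t)^2\ge\gamma^m\,\EE_\nu\bigl(\cP^mf_{O_{<t}v}(Z_t)-M_t\bigr)^2 .
\]
The variable $\cP^mf_{O_{<t}v}(Z_t)$ is within $K\lambda^m$ of $\pi(f_{O_{<t}v})$. The latter is a function of $O_{<t}$, and is therefore orthogonal to $M_t$. Thus, in $\mathrm L^2(\PP_\nu)$,
\[
\|M_t\|_2\le K\lambda^m+\gamma^{-m/2}\|M_{t+m}-M_t\|_2 .
\]
The norm $\|M_t\|_2$ is nondecreasing in $t$, and the squared norms of disjoint increments sum to at most $1$. Hence, whenever $t+Nm\le k$,
\begin{equation}\label{eq:mart}
\EE_\nu|M_t|\le K\lambda^m+(N\gamma^m)^{-1/2}.
\end{equation}

Next, couple a chain $Z$ started at $z$ with a chain $Z'$ started from $\nu$, optimally at each step, so that $\EE\rho(Z_i,Z_i')\le\lambda^i$. For $R>0$, the event $\sum_i\rho(Z_i,Z_i')\le R$ fails with probability at most $1/((1-\lambda)R)$. On this event, every word $u=a_0\cdots a_{t-1}$ satisfies
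\[
\prod_ig_{a_i}(Z_i)\le e^{LR/\gamma}\prod_ig_{a_i}(Z'_i).
\]
We have $f_\emptyset(z)=\EE\sum_{|u|=t}f_u(Z_t)\prod_ig_{a_i}(Z_i)$. Replacing $f_u(Z_t)$ by $f_u(Z_t')$ and using the last inequality, we obtain
\[
|f_\emptyset(z)|\le K\lambda^t+\frac1{(1-\lambda)R}+e^{LR/\gamma}\,\EE_\nu|M_t| .
\]
Choose $t$ and $R$, and then $m$ and $N$ in \eqref{eq:mart}. This gives a constant $k_0$ such that $\sup|f_\emptyset|\le1/4$ whenever $k\ge k_0$. Applying the same argument to the normalized measure $\nu T_u$ gives $\sup|f_u|\le1/4$ whenever $k-|u|\ge k_0$.

Choose $i$ with $\lambda_1^i\le1/4$, and let $k=t_0:=k_0+i$. By \eqref{eq:LY}, every measure $\mu$ satisfies
\[
|\mu(f_\emptyset)|=\Bigl|\sum_{|u|=i}(\alpha_u+\beta_u)(f_u)\Bigr|\le\bigl(\tfrac14+\lambda_1^i\bigr)\|\mu\|\le\tfrac12\|\mu\|.
\]
Taking $\mu=\delta_z$ and $\mu=\delta_z-\delta_{z'}$ shows that $f_\emptyset\in\frac12\sF$. This is the case $j=1$. For general $j$, apply that case to the last $t_0$ letters, with the normalized measure $\nu T_u$ for each $|u|=(j-1)t_0$. The functions $2f_u$ then satisfy the hypothesis with $j-1$ in place of $j$, and induction finishes the proof.
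\end{proof}

\end{document}
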